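# Missed particles, percolation and the honeycomb theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A percolation detector thresholds a noisy image and reports a particle wherever it finds a black cluster of at least $k$ pixels. We ask what a large particle looks like when the detector misses it. On the triangular lattice, the answer is a honeycomb. Conditionally on a miss, almost all of the particle breaks into clusters shaped like regular hexagons, each just too small to be reported. A particle $A$ is missed with probability $\exp(-(\kappa\sqrt{3\rho}+o(1))|A|/\sqrt k)$, where $\rho$ is the density of the infinite black cluster and $\kappa$ is the inverse correlation length of white clusters. Both results hold throughout the supercritical phase. As applications, we find the exact miss exponent of the algorithm of Langovoy, Habeck and Schölkopf, and the optimal cutoff $k$.

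## 1. Statistical model

Consider the model of Langovoy, Habeck and Schölkopf (2013). On an $N\times N$ screen one observes
$$Y_{ij}=Im_{ij}+\varepsilon_{ij},$$
where $Im_{ij}=b$ on the particles, $Im_{ij}=a<b$ on the background, and the noise is i.i.d. The background contains a $\varphi_0\times\varphi_0$ square, and every particle contains a $\varphi_1\times\varphi_1$ square. The scan estimator $\widehat a$ is the smallest mean of $Y$ over a $\varphi_0\times\varphi_0$ square, and $\widehat b$ is the largest mean over a $\varphi_1\times\varphi_1$ square.

Pixel $(i,j)$ is the site $ie_1+je_2$ of the triangular lattice $\mathbb T$, where $e_1,e_2$ are unit vectors at an angle of $60^\circ$. Lengths, areas and shapes refer to this embedding. We draw a pixel as the rhombus with sides $e_1,e_2$ centred at its site. Its area is $\omega=\sqrt3/2$.

**Algorithm 1 (Langovoy, Habeck and Schölkopf).**

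- Step 1. Colour a pixel black if $Y_{ij}\ge(\widehat a+\widehat b)/2$, and white otherwise.
- Step 2. Report the black clusters that have at least $k=\varphi_1$ sites.

A particle is *missed* if it contains no connected black set of $k$ sites. Langovoy et al. bound the probability of this event by $e^{-C\varphi_1}$ and remark that their bound is not sharp. We determine how a miss happens and how likely it is.

For a fixed threshold, this is a question about site percolation. Let each site of $\mathbb T$ be black with probability $p\in(1/2,1)$, independently. For a finite nonempty set $A\subset\mathbb T$, let $\widetilde A$ be the union of its pixels, and let $\partial A$ be the set of sites outside $A$ with a neighbour in $A$. The *clusters of $A$* are the connected components of its black sites. Let $Z_k(A)$ be the number of sites in clusters of $A$ of size at least $k$. This is the part of the particle that survives Step 2, and a miss is the event $Z_k(A)=0$.

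**Definition 1.** A sequence of pairs $(A,k)$ is *admissible* if
$$k\to\infty\qquad\text{and}\qquad|\partial A|=o(V),\quad\text{where } V=|A|/\sqrt k .$$

For a $\varphi\times\varphi$ square, this means $1\ll k\ll\varphi^2$. In general, $|\partial A|\ge c\sqrt{|A|}$ forces $|A|/k\to\infty$.

The closest earlier result is due to Cerf and Forien (2019, Lemma 13). For supercritical bond percolation in a box of side $n$ in $\mathbb Z^d$, they bound the probability that few sites lie in clusters of size at least $n^\beta$ by $\exp(-cn^{d-\beta/d})$, and they note that the exponent is optimal. In the plane this is the speed $V$. The exact constant and the geometry obtained below appear to be new.

The shape of one large finite cluster is given by the Wulff construction (Alexander, Chayes and Chayes, 1990), and a fixed number of coexisting phases is governed by a variational problem (Cerf and Pisztora, 2001). Here the number of droplets diverges, and their shape is explicit and independent of $p$. For detection thresholds of cluster tests, see Arias-Castro and Grimmett (2013).

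## 2. White walls and planar partitions

### 2.1 The cost of a white wall

We use the Harris and BK inequalities, exponential decay in the subcritical phase, and continuity of
$$\rho=\rho(p)=P(0\text{ lies in an infinite black cluster})>0 .$$
See Kesten (1982) and Grimmett (1999).

Let $\beta_r$ be the probability that a white path joins $0$ to a site at Euclidean distance at least $r$. For $x\ne0$, let $g_t(x)$ be the probability that some path from $0$ to $x$ inside the disc $\|y\|<t+1$ is white, except possibly at its first site. Put
$$\kappa=\kappa(p)=\inf_{x\neq0,\ t\ge1}\frac{-\log g_t(x)}{\|x\|}.\tag{1}$$
The following standard argument identifies $\kappa$ as the inverse correlation length.

**Lemma 1.** *We have $\beta_r=e^{-(\kappa+o(1))r}$ as $r\to\infty$. The function $\kappa$ is positive, finite and continuous on $(1/2,1)$.*

*Proof.* The Harris inequality gives $\beta_r\ge(1-p)g_t(x)^{\lceil r/\|x\|\rceil}$ for all $x$ and $t$. On the other hand,
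$$\beta_r\le B_r:=\sum_{r\le\|x\|<r+1}g_r(x)\le Cre^{-\kappa r}.$$
This proves the first claim. White sites are subcritical, so $\kappa>0$, and finiteness is clear from (1).

Cut a white path whenever it first reaches distance $t$ from the previous cut. The BK inequality gives $\beta_{j(t+1)}\le B_t^{\,j}$. Together with the bound on $B_t$, this shows that $\kappa=\sup_t(-\log B_t)/(t+1)$. Both $B_t$ and $g_t(x)$ are polynomials in $p$. Thus $\kappa$ is both a supremum and an infimum of continuous functions. ∎

### 2.2 Honeycomb inequalities

Put $h=12^{1/4}$, half the perimeter of a regular hexagon of area 1. A *network* is a finite union $\Gamma$ of closed segments, possibly degenerate. Its *faces* are the components of $\mathbb R^2\setminus\Gamma$. Set
$$\Phi(\Gamma)=\sum_{T\text{ a bounded face}}\min\{1,\operatorname{area}T\}.$$

A *marked curve* $Q$ is a closed rectifiable curve divided into $\nu\ge2$ consecutive arcs. For an arc $e$, let $\tau(e)$ be the signed area between $e$ and its chord, truncated to $[-1/2,1/2]$. Writing $\operatorname{area}Q$ for the signed area of $Q$, set
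$$\Delta(Q)=\operatorname{len}Q+h\sum_e\tau(e)+0.0505(\nu-6)-2h\min\{1,\operatorname{area}Q\}.$$

**Proposition 1** (Hales, 2001, Theorems 1-B and 4).

1) *Every network satisfies $\operatorname{len}\Gamma\ge h\,\Phi(\Gamma)$.*

2) *If $\operatorname{area}Q\ge\alpha_\nu:=2\pi/(\sqrt3\,\nu^2)$, then $\Delta(Q)\ge0$. Equality holds only for the regular hexagon of area 1.*

Hales states 2) for piecewise simple curves. The general case follows on replacing each arc by a circular arc with the same chord and signed area, which is strictly shorter unless the arc was already circular. See also Caroccia, DeMason and Maggi (2025, Theorem A).

By Dido's inequality, the signed area between $e$ and its chord is at most $(\operatorname{len}e)^2/(2\pi)$ in absolute value. Since $\min\{x,1/2\}\le\sqrt{x/2}$ for $x\ge0$,
$$h|\tau(e)|\le\frac{h}{2\sqrt\pi}\operatorname{len}e\le0.6\operatorname{len}e.\tag{2}$$

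### 2.3 Almost optimal networks

Caroccia et al. (2025) prove quantitative stability of the honeycomb for unit-area chambers, under conditions on the topology and on small cells. Our random networks need not meet these conditions, so we prove a qualitative statement for arbitrary networks. It is used only in Section 4. The deletion of arcs and the summation over faces are adapted from Hales (2001, Remark 2.7 and Lemma 4.1).

**Proposition 2.** *For every $\delta\in(0,1/4)$ there is $\eta>0$ with the following property. Suppose that $S>0$ and*
$$\Phi(\Gamma)\ge(1-\eta)S,\qquad\operatorname{len}\Gamma\le(1+\eta)hS.$$
*Then there are at least $(1-\delta/2)S$ disjoint regular hexagons $H_i$ of area $1-\delta$, and distinct bounded faces $T_i$ of $\Gamma$, such that $\operatorname{area}(H_i\setminus T_i)\le\delta/4$.*

*Proof.* We first treat a single face.

**Lemma 2.** *For every $\delta'\in(0,1)$ there is $\eta_0\in(0,1)$ with the following property. Let $Q$ be a marked simple closed polygon with $\operatorname{area}Q\ge(1-\eta_0)^2\alpha_\nu$ and $\Delta(Q)\le\eta_0$. Then $\Delta(Q)\ge0$, $\operatorname{area}Q\le1+\delta'$, and $Q$ encloses a regular hexagon of area $1-\delta'$.*

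*Proof (of Lemma 2).* Suppose that $Q_i$ are counterexamples with $\eta_0\to0$. By (2),
$$\Delta(Q)\ge0.4\operatorname{len}Q+0.0505(\nu-6)-2h,$$
so their lengths and numbers of arcs are bounded. After translating and passing to a subsequence, $\nu$ is constant and the arcs, parametrized at constant speed, converge uniformly. Signed areas converge, and length is lower semicontinuous.

The limit therefore has area at least $\alpha_\nu$ and $\Delta\le0$. By Proposition 1, it is the regular hexagon of area 1. Since $\alpha_\nu<1$, Proposition 1 applies to $Q_i$ for large $i$ and gives $\Delta(Q_i)\ge0$. Moreover, $\operatorname{area}Q_i\to1$, and $Q_i$ eventually winds once around the concentric hexagon of area $1-\delta'$. This is a contradiction. ∎

Fix $\delta'\in(0,\delta)$, to be chosen below, and take $\eta_0$ from Lemma 2. It suffices to prove that the conclusion eventually holds along every sequence of pairs $(\Gamma,S)$ satisfying the hypotheses with $\eta\to0$.

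*Part I.* View $\Gamma$ as a plane graph, and choose a subgraph $\Gamma'$ minimizing $(1-\eta_0)\operatorname{len}\Gamma'-h\Phi(\Gamma')$. Comparison with $\Gamma$ gives
$$\big[\operatorname{len}\Gamma'-h\Phi(\Gamma')\big]+\eta_0\big[\operatorname{len}\Gamma-\operatorname{len}\Gamma'\big]\le\operatorname{len}\Gamma-h\Phi(\Gamma)=o(S).\tag{3}$$
Both brackets are nonnegative, so both are $o(S)$. In particular, $\Phi(\Gamma')=(1+o(1))S$.

For a bounded face $T$ of $\Gamma'$, let $Q_T$ be its outer boundary cycle, oriented counterclockwise, and let $\widehat T\supset T$ be the interior of $Q_T$. The sets $\widehat T$ are exactly the bounded faces of the 2-connected components of $\Gamma'$, and any two of them are nested or disjoint. Divide $Q_T$ at the vertices that have degree at least 3 within its 2-connected component. If that component is a cycle, use any two vertices. This gives $\nu\ge2$ arcs.

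Put $x=\operatorname{area}\widehat T$. By the isoperimetric inequality, some arc of $Q_T$ has length at least $2\sqrt{\pi x}/\nu$. Distinct 2-connected components share at most one point, so a single face of $\Gamma'$ lies along each side of this arc. Deleting the arc merges $T$ with one other face and lowers $\Phi$ by at most $x$.

Minimality now gives $(1-\eta_0)2\sqrt{\pi x}/\nu\le hx$, that is, $x\ge(1-\eta_0)^2\alpha_\nu$. By Lemma 2, $\Delta(Q_T)\ge0$ for every $T$.

*Part II.* Sum $\Delta(Q_T)$ over the faces belonging to one 2-connected component. An inner arc occurs twice, and its $\tau$-terms cancel. An outer arc occurs once and, by (2), contributes at most twice its length. Euler's formula gives $\sum(\nu-6)\le0$. Adding over the components and using (3), we obtain
$$\sum_T\Big(\Delta(Q_T)+2h\big[\min\{1,\operatorname{area}\widehat T\}-\min\{1,\operatorname{area}T\}\big]\Big)\le2\big[\operatorname{len}\Gamma'-h\Phi(\Gamma')\big]=o(S).$$

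Call $T$ *hexagonal* if $\Delta(Q_T)\le\eta_0$ and $\operatorname{area}T>2/3$. Every summand is nonnegative. By Lemma 2, a face that is not hexagonal contributes at least $\min\{\eta_0,h/6\}$, so there are $o(S)$ such faces. The number of all bounded faces is at least $\Phi(\Gamma')$. Hence at least $(1-o(1))S$ faces are hexagonal. Their sets $\widehat T$ are disjoint, because nesting would force an area above $4/3>1+\delta'$.

*Part III.* For hexagonal $T$, the cycle $Q_T$ encloses a regular hexagon of area $1-\delta'$, so its length is at least $2h(1-\delta')$. Each edge lies on at most two such cycles. Their union therefore has length at least $(1-\delta'-o(1))hS$. Since $h<2$, the part of $\Gamma$ inside the open sets $\widehat T$ eventually has length at most $2\delta'S$.

Thus all but $\delta S/4$ of these sets contain a length of $\Gamma$ of at most $8\delta'/\delta$. In each of them, choose a regular hexagon $H$ of area $1-\delta$. The relative isoperimetric inequality gives
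$$\min\{\operatorname{area}X,\operatorname{area}(H\setminus X)\}\le C\operatorname{len}(\partial X\cap\operatorname{int}H)$$
for polygonal $X\subset H$, with an absolute constant $C$. Sum this over the intersections of $H$ with the faces of $\Gamma$. It follows that the largest intersection misses an area of at most $16C\delta'/\delta$ of $H$.

We choose $\delta'$ so that this is at most $\delta/4$. The corresponding face of $\Gamma$ lies in $\widehat T$, so these faces are bounded and distinct. ∎

## 3. The probability of missing a particle

Set
$$\gamma=\gamma(p)=\kappa\sqrt{3\rho}.$$

**Theorem 1.** *Fix $p\in(1/2,1)$ and $s\in(0,1]$. Along every admissible sequence,*
$$P\big(Z_k(A)\le(1-s)\rho|A|\big)=\exp\Big(-(s\gamma+o(1))\frac{|A|}{\sqrt k}\Big).$$
*In particular, $A$ is missed with probability $\exp(-(\gamma+o(1))|A|/\sqrt k)$.*

We will use the notation
$$\lambda^2=\frac{\omega k}{\rho},\qquad S=\frac{\omega|A|}{\lambda^2}=\frac{\rho|A|}{k},\qquad L=h\lambda S=\sqrt{3\rho}\,V.$$
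A cluster of $k$ sites at density $\rho$ occupies area $\lambda^2$. The particle has room for $S$ such clusters, and $L$ is the total wall length of $S$ honeycomb cells of that area. Note that $\kappa L=\gamma V$.

**Remark 1.** The cost of a white wall may depend on its direction, and $\kappa$ is the cost in the cheapest direction. On the triangular lattice, the rotations of a cheapest direction through $60^\circ$ are equally cheap. A honeycomb can therefore use cheapest directions only. This is why the Euclidean inequality of Hales gives the exact constant for every $p$. For a honeycomb theorem in one particular hexagonal norm, see Rosenmann (2026).

*Proof. Part I: the lower bound.* First let $s=1$. Fix $\delta\in(0,1)$, and use (1) to choose $x$ and $t$ with $g_t(x)\ge e^{-(\kappa+\delta)\|x\|}$. Let $j$ be the largest integer for which the regular hexagon of side $j\|x\|$ has area at most $(1-\delta)\lambda^2$. Its area is $\sigma=(1-\delta+o(1))\lambda^2$.

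Take a honeycomb with vertices in $\mathbb T$ whose sides are rotations of $jx$ through multiples of $60^\circ$. Orient the sides periodically and divide each into $j$ equal *steps*. Let $A^+$ be the set of sites at distance less than $t+1$ from $A$. Then $|A^+|\le|A|+C_t|\partial A|=(1+o(1))|A|$. Call a step *active* if it starts in $A^+$.

Let $E_1$ be the event that all honeycomb vertices in $A$ are white and that, for each active step, the corresponding copy of the event defining $g_t(x)$ occurs. One period of the honeycomb has $\sigma/\omega$ sites, two vertices and $3j$ steps, and $3j\|x\|=h\sqrt\sigma$. Apply the Harris inequality and average over lattice translations. For some translate of the honeycomb,
$$-\log P(E_1)\le\frac{\omega|A^+|}{\sigma}\Big[(\kappa+\delta)h\sqrt\sigma-2\log(1-p)\Big]=\frac{\kappa+\delta+o(1)}{\sqrt{1-\delta}}\,L.\tag{4}$$

On $E_1$, replace each active step by its path. Replace each inactive step by any lattice path inside its disc of radius $t+1$; this disc contains no site of $A$. The counterclockwise boundary of each hexagon $H$ becomes a closed walk $c_H$ that avoids the black sites of $A$. It lies in the $(t+1)$-neighbourhood $H^+$ of $H$.

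The winding number of $c_H$ is constant on each cluster of $A$ and vanishes outside the convex set $H^+$. At any black site of $A$, these winding numbers add up to 1, because inner sides cancel in a sum over a large patch of hexagons. Hence every cluster of $A$ lies in some $H^+$.

Call a site *heavy* if its black cluster in $\mathbb T$ has at least $k$ sites. This has probability $\rho+o(1)$, so $H^+$ contains on average $(1-\delta+o(1))k$ heavy sites. By Markov's inequality, it contains fewer than $k$ with probability at least $\delta/2$.

Only $O(|A|/k)=o(V)$ of the sets $H^+$ contain $k$ or more sites of $A$. Let $E_2$ be the event that each of these has fewer than $k$ heavy sites. On $E_1\cap E_2$ the particle is missed. All these events are increasing in the set of white sites, so
$$P(Z_k(A)=0)\ge P(E_1)\,e^{-o(V)}.$$
Letting $\delta\to0$ in (4) proves the lower bound for $s=1$.

Now let $s<s'<1$. Divide $\mathbb T$ into $\ell\times\ell$ squares, where $\sqrt k\ll\ell\ll\sqrt{|A|}$. Shift the grid so that $O(|A|/\ell)$ sites of $A$ lie on the borders of the squares. Collecting their intersections with $A$ one at a time gives a set $A'\subset A$ with $|A'|=(s'+o(1))|A|$ and $|\partial A'|=o(V)$. Consider three events:

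- $Z_k(A')=0$, which has probability at least $e^{-(s'\gamma+o(1))V}$;
- $\partial A'$ is white, which has probability $e^{-o(V)}$;
- $A\setminus A'$ has at most $(1-s)\rho|A|$ heavy sites, which by Markov's inequality has probability bounded away from zero.

Together they imply $Z_k(A)\le(1-s)\rho|A|$. Apply the Harris inequality and let $s'\downarrow s$.

*Part II: the upper bound.* We replace white paths by polygonal skeletons, as in the planar Wulff construction of Alexander et al. (1990). The additional task is to control a diverging number of junctions.

Put $r=\lceil k^{1/20}\rceil$ and $R=r^2$. Let $W$ be the event that $\partial A$ is white. It is independent of the colours in $A$, and $P(W)=e^{-o(V)}$. On $W$, the clusters of $A$ are black clusters of $\mathbb T$.

Call a site *good* if a black path joins it to a site at distance at least $R$. Divide $\mathbb T$ into $R\times R$ *blocks*. Call a block *poor* if it has fewer than $(1-\mu)\rho R^2$ good sites. Every site of an infinite black cluster is good. By the ergodic theorem, we can therefore choose $\mu=\mu_k\to0$, with $\mu\ge1/\log k$, so that a block is poor with probability at most $\mu$.

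Let $E$ be the event that at most $2\mu|A|/R^2$ of the blocks contained in $A$ are poor. Let $D$ be the largest number of disjoint white paths in $A\cup\partial A$ that each have endpoints at distance at least $r$.

**Lemma 3.** *We have $V^{-1}\log P(E^c)\to-\infty$. For every fixed $u>0$,*
$$P(rD\ge uL)\le e^{-(u\gamma+o(1))V}.$$

*Proof (of Lemma 3).* Goodness depends only on sites within distance $R+1$. The blocks thus split into a bounded number of classes, with independence inside each class. Hoeffding's inequality gives $P(E^c)\le C\exp(-c\mu^2|A|/R^2)$, and $\mu^2\sqrt k/R^2\to\infty$.

For $m=\lceil uL/r\rceil$, the BK inequality gives
$$P(D\ge m)\le\binom{|A\cup\partial A|}{m}\beta_r^m\le\Big(\frac{e\,|A\cup\partial A|}{m}\,\beta_r\Big)^m.$$
Here $|A\cup\partial A|/m=O(r\sqrt k)=e^{o(r)}$, so Lemma 1 finishes the proof. ∎

The next two lemmas are deterministic, and their error terms are uniform over configurations. Call a cluster of $A$ *long* if its diameter is at least $R$.

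**Lemma 4.** *Suppose that $W$ occurs and $rD\le2L$. Then there is a network $\Gamma$, containing the boundary of $\widetilde A$, such that:*

1) *$\operatorname{len}\Gamma\le rD+o(V)$;*

2) *the $3R$-neighbourhood of $\Gamma$ has area $o(|A|)$;*

3) *two sites of different long clusters, both farther than $r+3$ from $\Gamma$, lie in different faces of $\Gamma$.*

*Proof (of Lemma 4).* The boundary of $\widetilde A$ has length $O(|\partial A|)=o(V)$. Its $3R$-neighbourhood has area $O(R^2|\partial A|)=o(|A|)$. We may therefore add it at the end. Let $n$ be the number of long clusters. If $n\le1$, nothing else is needed, so assume $n\ge2$.

Consider the plane graph induced by the white sites of $A\cup\partial A$. A cluster of $A$, together with the open edges and open triangles incident to it, forms a face of this graph. Hence different clusters lie in different faces.

Let $G$ be a minimal subgraph that keeps the long clusters in different faces. By minimality, $G$ has no isolated vertices, and every edge separates two different faces that both contain a long cluster. So $G$ has exactly $n$ faces, and all its degrees are at least 2.

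Cut $G$ at its vertices of degree at least 3, and cut each component that is a cycle at one vertex. By Euler's formula, this produces at most $3n$ arcs. Walk along each arc and cut it whenever it first reaches distance $r+2$ from the previous cut. We get some number $m$ of complete pieces and at most $3n$ leftover pieces. Every piece lies within distance $r+3$ of its first site. Removing the endpoints of the complete pieces leaves disjoint paths of the kind counted by $D$, so $m\le D$.

Each of the $n-1$ bounded faces of $G$ contains a long cluster. Its outer boundary cycle thus has diameter at least $R$ and consists of at least $R/(2r+6)$ pieces. Every piece borders two faces, so
$$(n-1)\frac{R}{2r+6}\le2(m+3n).$$
Since $R=r^2$, this gives $n=O(1+m/r)$.

Let $\Gamma$ be the union of the chords of all the pieces. Its length is at most
$$(r+3)(m+3n)\le rD+O(D+r)=rD+o(V).$$
Its $3R$-neighbourhood has area $O((m+n)R^2)=O(VR^2)=o(|A|)$.

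Finally, two sites as in 3) are separated by a cycle of $G$, and this cycle is a union of pieces. Deform each piece linearly onto its chord. The deformation stays within $r+3$ of $\Gamma$, so it avoids both sites. The resulting closed polygon in $\Gamma$ has different winding numbers about them. ∎

Suppose that $E$ also occurs. Let $U$ be the union of the blocks, viewed as plane regions, that are contained in $A$, are not poor, and are farther than $r+3$ from $\Gamma$. By Lemma 4,
$$\operatorname{area}(\widetilde A\setminus U)=o(|A|).\tag{5}$$
Each block of $U$ lies in a single face $T\subset\widetilde A$ of $\Gamma$. Its good sites belong to long clusters. By part 3) of Lemma 4, all good sites of $T\cap U$ belong to one cluster $C_T$. Consequently,
$$|C_T\cap T|\ge(1-\mu)\,k\,\frac{\operatorname{area}(T\cap U)}{\lambda^2}.\tag{6}$$

**Lemma 5.** *If, in addition, $Z_k(A)\le(1-s)\rho|A|$, then the faces inside $\widetilde A$ contribute at least $(s-o(1))S$ to $\Phi(\lambda^{-1}\Gamma)$.*

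*Proof (of Lemma 5).* For each face meeting $U$, put $w_T=\operatorname{area}(T\cap U)/\lambda^2$. By (5), these weights add up to $(1-o(1))S$. By (6), the faces with $|C_T|\ge k$ have total weight at most
$$\frac{Z_k(A)}{(1-\mu)k}\le(1-s+o(1))S.$$
The remaining faces have total weight at least $(s-o(1))S$. Each of them satisfies $(1-\mu)w_T<1$ by (6), and so contributes at least $(1-\mu)w_T$. ∎

Under these hypotheses, Proposition 1 gives $\operatorname{len}\Gamma\ge(s-o(1))L$. Lemma 4 then gives $rD\ge(s-o(1))L$. The last inequality is trivial when $rD>2L$. Hence, for every $u\in(0,s)$, eventually
$$P\big(Z_k(A)\le(1-s)\rho|A|\big)\,P(W)\le P(E^c)+P(rD\ge uL).$$
Apply Lemma 3 and let $u\uparrow s$. This completes the proof of Theorem 1. ∎

## 4. The shape of a missed particle

**Definition 2.** Let $\delta\in(0,1/4)$. The colouring of $A$ is a *$\delta$-honeycomb* if there are at least $(1-\delta)S$ disjoint regular hexagons $H_i$ of area $(1-\delta)\lambda^2$, and clusters $C_i$ of $A$, such that
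$$\operatorname{area}(H_i\setminus\widetilde A)\le\delta\lambda^2\qquad\text{and}\qquad(1-2\delta)k\le|C_i\cap H_i|\le|C_i|<k.$$

The hexagons cover all but a fraction $3\delta$ of the particle. The clusters $C_i$ are necessarily distinct, and each has fewer than $2\delta k$ sites outside its hexagon.

**Theorem 2.** *Fix $p\in(1/2,1)$ and $\delta\in(0,1/4)$. There is $c>0$ such that, along every admissible sequence, eventually*
$$P\big(\text{the colouring of $A$ is a $\delta$-honeycomb}\ \big|\ Z_k(A)=0\big)\ge1-e^{-c|A|/\sqrt k}.$$

**Remark 2.** For a $\varphi_1\times\varphi_1$ particle and $k=\varphi_1$, a miss produces about $\rho\varphi_1$ hexagonal clusters, with hexagons of diameter of order $\sqrt{\varphi_1}$. The theorem does not assert that distant hexagons have the same orientation.

*Proof.* Take $\eta\le\delta/10$ as in Proposition 2. Suppose that $Z_k(A)=0$, that $W$ and $E$ occur, and that $rD\le(1+\eta/2)L$. We show that, for large $k$, the colouring is a $\delta$-honeycomb.

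By Lemmas 4 and 5, the network $\lambda^{-1}\Gamma$ satisfies the hypotheses of Proposition 2. Scaling back, we get at least $(1-\delta/2)S$ disjoint regular hexagons $H_i$ of area $(1-\delta)\lambda^2$, and distinct bounded faces $T_i$, with $\operatorname{area}(H_i\setminus T_i)\le\delta\lambda^2/4$.

Each face lies either inside or outside $\widetilde A$. Proposition 1 gives $\Phi(\lambda^{-1}\Gamma)\le(1+\eta)S$, and by Lemma 5 the inside faces account for at least $(1-o(1))S$ of this. Each $T_i$ contributes at least $1/2$. So at most $(2\eta+o(1))S\le\delta S/4$ of the $T_i$ lie outside $\widetilde A$, and we discard them.

By (5), only $o(S)$ of the others have $\operatorname{area}(T_i\setminus U)>\delta\lambda^2/4$. We discard these too. At least $(1-\delta)S$ hexagons remain, and each satisfies
$$\operatorname{area}(H_i\cap T_i\cap U)\ge(1-3\delta/2)\lambda^2.$$
The blocks meeting the boundary of $H_i$ have total area $O(R\lambda)=o(\lambda^2)$. Counting good sites in the blocks of $T_i\cap U$ that lie inside $H_i$ gives
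$$|C_{T_i}\cap H_i|\ge(1-\mu)(1-3\delta/2-o(1))k\ge(1-2\delta)k,$$
as required.

Being a $\delta$-honeycomb depends only on the colours in $A$. Therefore
$$P\big(Z_k(A)=0,\ \text{not a $\delta$-honeycomb}\big)\,P(W)\le P(E^c)+P\big(rD>(1+\eta/2)L\big).$$
By Lemma 3 and Theorem 1, the assertion holds with $c=\eta\gamma/4$. ∎

## 5. Application to the detection of multiple particles

We return to the model of Section 1. As in Langovoy et al. (2013), the noise is symmetric and bounded by a constant $M$, and $\varphi_1/\log N\to\infty$. Assume that the noise has no atom at $(b-a)/2$ and that
$$p=P\big(\varepsilon_{11}\ge-(b-a)/2\big)\in(1/2,1).$$
At the threshold $\theta=(a+b)/2$, a particle pixel is black with probability $p$, and a background pixel with probability $1-p$. Worst cases below are taken over all images of Section 1 with at least one particle. No upper bound on the number of particles is needed.

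**Theorem 3.** *If $\varphi_0/\varphi_1^{3/4}\to\infty$, the worst-case probability that Algorithm 1 misses some particle is*
$$\exp\big(-(\gamma(p)+o(1))\,\varphi_1^{3/2}\big).$$

*Proof.* We have $Im_{ij}\ge a$ everywhere, with equality on a $\varphi_0\times\varphi_0$ square. Hence $|\widehat a-a|$ is at most the largest absolute noise mean over such squares. The analogous bound holds for $\widehat b$. For fixed $u>0$, Hoeffding's inequality gives
$$P\Big(\Big|\frac{\widehat a+\widehat b}{2}-\theta\Big|>u\Big)\le4N^2\exp\Big(-\frac{u^2\min\{\varphi_0,\varphi_1\}^2}{2M^2}\Big).$$
For every $C$, this is eventually smaller than $\exp(-C\varphi_1^{3/2})$.

Outside this event, a missed particle contains a $\varphi_1\times\varphi_1$ square that is missed at the fixed threshold $\theta+u$. There are at most $N^2=\exp(o(\varphi_1^{3/2}))$ such squares. Conversely, take an image whose only particle is such a square. Outside the same event, a miss at the threshold $\theta-u$ implies a miss by Algorithm 1.

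Apply Theorem 1 at the thresholds $\theta\pm u$, with $|A|=\varphi_1^2$ and $k=\varphi_1$. Then let $u\to0$, using the continuity of $\kappa$ and $\rho$. ∎

Theorem 1 also determines the best cutoff. Since $b$ cannot be estimated from an empty screen, we now use the fixed threshold $\theta$. Let $\mathcal R(k)$ be the probability that an empty screen contains a black cluster of at least $k$ sites, plus the worst-case probability of missing a particle.

We use the following classical fact (Kunz and Souillard, 1978; see also Grimmett, 1999, Section 6.3). At the subcritical parameter $1-p$, the cluster of the origin has at least $k$ sites with probability $e^{-(\zeta+o(1))k}$, for some $\zeta\in(0,\infty)$.

**Theorem 4.** *Suppose that $\varphi_1^{4/3}=o(N)$. Then $\mathcal R(\varphi_1)=\exp(-(\zeta+o(1))\varphi_1)$, whereas*
$$\min_k\mathcal R(k)=\exp\Big(-\big((3\rho\kappa^2\zeta)^{1/3}+o(1)\big)\,\varphi_1^{4/3}\Big).$$
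*This exponent is attained by $k_*=\lceil(\gamma/\zeta)^{2/3}\varphi_1^{4/3}\rceil$.*

*Proof.* For $\log N\ll k\ll N$, the false alarm probability is $e^{-(\zeta+o(1))k}$. The upper bound is a union bound over pixels, and the lower bound comes from the cluster of the central pixel.

For $k=\varphi_1$ and for $k=k_*$, Theorem 1 and a union bound over squares show that the worst-case miss probability is $\exp(-(\gamma+o(1))\varphi_1^2/\sqrt k)$. At $k=\varphi_1$, the false alarm term dominates. At $k=k_*$, both exponents are asymptotic to $(\gamma^2\zeta)^{1/3}\varphi_1^{4/3}$. A smaller cutoff cannot lower the false alarm probability, and a larger one cannot lower the miss probability. ∎

Raising the cutoff from $\varphi_1$ to the order $\varphi_1^{4/3}$ thus improves the order of the error exponent, with no change in running time. These statements are asymptotic. We make no claim about their numerical accuracy at cutoffs as small as the 30 pixels used in the cryo-electron microscopy example of Langovoy et al.
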